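\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bo}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{On the smoothed complexity of the $L_1-L_2$ regularization problem}
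\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference of the $L_1$ and $L_2$ norms is a widely used nonconvex surrogate for sparsity. Minimizing it is NP-hard, both under linear constraints and together with a least squares term. The known hard instances are carefully designed, whereas sensing matrices are typically random or noisy. This paper determines how much of the hardness survives noise. We perturb an arbitrary $m\times n$ matrix of norm at most one by Gaussian entries of standard deviation $\sigma$. We prove that a randomized difference of convex algorithm then finds a global minimizer with high probability by solving $\exp(O(\sigma^{-1}\sqrt{\log n}+\sqrt m\log n))$ convex programs, up to polynomial factors. No sparsity or restricted isometry assumption is made. In particular, instances with a Gaussian sensing matrix are solved at the subexponential cost $n^{O(\sqrt m)}$ for every signal. Conversely, under the randomized exponential time hypothesis, the term $1/\sigma$ in the exponent is necessary up to logarithmic factors. For the least squares formulation this holds throughout the range $1/m\lesssim\sigma\lesssim1/\sqrt m$. Both bounds remain valid under nonnegativity constraints.
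\end{abstract}

\section{Introduction}

Compressed sensing asks for a sparse solution of an underdetermined system $\bA\bx=\bb$, where $\bA\in\R^{m\times n}$. Finding a sparsest solution is NP-hard \cite{Nat}, so the number of nonzero entries is usually replaced by a continuous penalty. The $L_1$ norm leads to a convex problem. Nonconvex penalties follow sparsity more closely, but a broad class of separable ones leads to problems that are hard even to approximate \cite{CYW}. Hardness is also known for the ratio of the $L_1$ and $L_2$ norms \cite{TZZ,Bha}.

This paper concerns the penalty $F(\bx):=\norm{\bx}_1-\norm{\bx}_2$ of \cite{ELX,YLHX}. Its constrained and unconstrained minimization problems are
\begin{gather}
\min_{\bx\in\R^n}\ F(\bx)\quad\text{subject to }\bA\bx=\bb,\tag{CP}\label{CP}\\
\min_{\bx\in\R^n}\ \norm{\bA\bx-\bb}_2^2+\lambda F(\bx),\tag{UP}\label{UP}
\end{gather}
where $\lambda>0$. Adding the constraint $\bx\ge\bo$ gives problems (NCP) and (NUP). The standard solver is the difference of convex algorithm (DCA) \cite{YLHX}, which repeatedly linearizes $\norm{\bx}_2$ and solves the resulting convex program. The guarantees for DCA and for proximal methods \cite{LY} concern stationary points. Hu, Wang and Yang \cite{HWY} recently proved that thresholding methods reach a neighborhood of a sparse signal under the restricted isometry property.

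Ouyang and Yates \cite{OY} proved that all four problems are NP-hard, by reduction from the partition problem. They pointed out that their proof rests on a worst-case instance, and asked for smaller classes on which exact minimization is tractable. Random and randomly perturbed matrices are the classes of most interest in compressed sensing. To our knowledge, without a recovery assumption on the signal, no global method essentially faster than enumerating the $\binom nm$ supports was known even for Gaussian matrices.

We study this question through the smoothed analysis of Spielman and Teng \cite{ST}, in which an adversary chooses an instance and Gaussian noise is then added. Existing smoothed results for global optimization do not apply. Those of Beier and V\"ocking \cite{BV} need a discrete problem with a pseudopolynomial algorithm, and those of Kelner and Nikolova \cite{KN} need an objective of constant rank. The concave term $-\norm{\bx}_2$ depends on all $n$ directions.

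\subsection{Our Contributions}

Throughout, $m\le n$, $n\ge2$, and
\[
\bA=\bar\bA+\sigma\bG,\qquad \norm{\bar\bA}\le1,
\]
where $\bar\bA$ is arbitrary and $\bG$ has independent standard Gaussian entries. We allow three models for $\bb$, in which $\bx^\natural\in\R^n$ is an arbitrary unknown signal:
\begin{enumerate}[label=(M\arabic*),leftmargin=3.5em,itemsep=0pt]
\item $\bb$ is an arbitrary fixed vector;
\item $\bb=\bA\bx^\natural+\nu\bg$, with $\nu>0$ and an independent standard Gaussian vector $\bg$;
\item $\bar\bA=\bo$, $\bb=\bA\bx^\natural$, and the problem is \eqref{CP} or (NCP).
\end{enumerate}

Our main result (Theorem~\ref{thm:upper}) is that a randomized DCA finds a global minimizer with high probability by solving
\begin{equation}\label{eq:main}
\exp\Big(O\Big(\frac{\sqrt{\log n}}{\sigma}+\sqrt m\log n\Big)\Big)
\end{equation}
convex programs, up to polynomial factors. The constrained problems are solved exactly. The unconstrained ones are solved to accuracy $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$, for every $\lambda$. For Gaussian matrices ($\bar\bA=\bo$, $\sigma=1$) the bound is $n^{O(\sqrt m)}$, whether or not the signal can be recovered.

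We then prove that the exponent $1/\sigma$ is necessary up to logarithmic factors, under the randomized exponential time hypothesis (Theorem~\ref{thm:lower}). For \eqref{UP} and (NUP) with $n\le 2m$ and $\sigma$ a small multiple of $m^{-\alpha}$, the upper and lower bounds are both
\[
\exp\big(m^{\alpha+o(1)}\big),\qquad 1/2\le\alpha\le1 .
\]
For \eqref{CP} and (NCP) the lower bound is proved at $\alpha=1$. Finally, Gaussian instances of \eqref{CP} with $n=2m$ have $\exp(\Omega(\sqrt m))$ strict local minimizers in expectation (Theorem~\ref{thm:local}), so noise does not simply remove the nonconvexity.

The main tool is an isolation inequality for arbitrary compact sets (Proposition~\ref{prop:iso}). Classical isolation lemmas \cite{MVV,BV} separate the best solution of a discrete problem from the second best. Ours bounds the metric complexity of the whole set of near-optimal solutions, at every accuracy. It applies here because $F$ is positively homogeneous, which turns the vector $\bA^\top\bb$ into a linear objective.

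Several ideas have precedents. Gaussian width is used to bound the trace of a Hessian or a divergence in \cite{ALST,Eld}. Covering numbers of near-optimal sets govern hierarchical search in \cite{Mun}. The Gaussian shift in Lemma~\ref{lem:step} is the device used to prove the dual Sudakov inequality \cite[Section 3.3]{LT}.

\subsection{Notation}

Vectors and matrices are written in bold, and $\norm{\bA}$ is the spectral norm. The \emph{direction} of $\bx\neq\bo$ is $\hat\bx=\bx/\norm{\bx}_2$. We write $\bx^+,\bx^-\ge\bo$ for the positive and negative parts of $\bx$, and $\bx_{-i}$ for $\bx$ without its $i$-th entry. The $i$-th column of $\bA$ is $\bA_{:i}$. A vector is \emph{basic} if the columns on its support are linearly independent. The letter $\bg$ denotes a standard Gaussian vector, $\phi_t$ is the density of $t\bg$, and $w(S)=\E\sup_{\bxi\in S}\ip{\bg}{\bxi}$ is the Gaussian width. The letter $C$ denotes absolute constants, which may change between occurrences.

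Upper bounds are stated in the real-number model. We count arithmetic operations, random samples, and calls to an exact solver for convex quadratically constrained quadratic programs of polynomial size. We do not analyze rounding errors.

\section{Near-Optimal Solutions under Gaussian Perturbation}

In this section, we show that a Gaussian linear term leaves few near-optimal solutions. We measure a nonempty bounded set $S\subset\R^n$ by its \emph{Wills functional} at scale $t>0$,
\begin{equation}\label{eq:wills}
W_t(S):=\int_{\R^n}\sup_{\bxi\in S}\phi_t(\bz-\bxi)\,d\bz
=\E\exp\sup_{\bxi\in S}\Big(\frac{\ip{\bg}{\bxi-\bz_0}}{t}-\frac{\norm{\bxi-\bz_0}_2^2}{2t^2}\Big).
\end{equation}
The second expression holds for any $\bz_0$, by the substitution $\bz=\bz_0+t\bg$. We use two known inequalities:
\begin{align}
W_t(S)&\le\exp(w(S)/t),\label{eq:mcm}\\
W_{ct}(h(S))&\le W_t(S)\quad\text{for every $c$-Lipschitz map }h:S\to\R^n.\label{eq:contr}
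\end{align}
The first is due to McMullen \cite{McM}; see Vitale \cite{Vit} for this Gaussian form. The second is Mourtada's comparison theorem \cite[Theorem 4.1]{Mou}. Neither requires convexity.

\begin{proposition}\label{prop:iso}
Let $X\subset\R^n$ be nonempty and compact, let $f:X\to\R$ be continuous, and let $\ba\sim N(\bmu,\sigma^2\bI)$. For $\delta>0$, let $S$ be the set of $\bxi\in X$ at which $f(\bxi)-\ip{\ba}{\bxi}$ is within $\delta$ of its minimum over $X$. Then for every $t>0$,
\[
\E\,W_t(S)\le\exp\Big(\frac2t\sqrt{\frac{\delta\,w(X)}{\sigma}}\Big).
\]
\end{proposition}

\begin{proof}
Fix $\kappa>0$. For $\bth\in\R^n$, let $\bxi(\bth)$ be the lexicographically first minimizer of $f(\bxi)-\ip{\bth}{\bxi}+\frac\kappa2\norm{\bxi}_2^2$ over $X$. This is a Borel map that does not depend on $\ba$. For any $\bz$, the point $\bxi(\ba+\kappa\bz)$ minimizes $f(\bxi)-\ip{\ba}{\bxi}+\frac\kappa2\norm{\bz-\bxi}_2^2$. Comparing it with any $\bxi\in S$ gives
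\[
\frac\kappa2\norm{\bz-\bxi(\ba+\kappa\bz)}_2^2\le\delta+\frac\kappa2\norm{\bz-\bxi}_2^2 .
\]
Hence $\sup_{\bxi\in S}\phi_t(\bz-\bxi)\le e^{\delta/(\kappa t^2)}\phi_t(\bz-\bxi(\ba+\kappa\bz))$. We integrate over $\bz$ and $\ba$ and substitute $\bth=\ba+\kappa\bz$. For fixed $\bth$, the integral over $\bz$ is a convolution of two Gaussian densities. With $s^2=\sigma^2+\kappa^2t^2$, we obtain
\begin{align*}
e^{-\delta/(\kappa t^2)}\,\E\,W_t(S)
&\le\iint\phi_\sigma(\bth-\kappa\bz-\bmu)\,\phi_t(\bz-\bxi(\bth))\,d\bz\,d\bth\\
&=\int\phi_s(\bth-\bmu-\kappa\bxi(\bth))\,d\bth
\ \le\ W_s(\kappa X)\ \le\ e^{\kappa w(X)/\sigma},
\end{align*}
where the last step uses \eqref{eq:mcm} and $s\ge\sigma$. Taking the infimum over $\kappa$ finishes the proof.
\end{proof}

The bound depends on $\delta$ and $t$ only through $\sqrt\delta/t$. A direction known to accuracy $r$ linearizes the $L_2$ norm to relative accuracy $r^2$, so the same bound will serve at every stage of our algorithm. We use it through the following lemma.

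\begin{lemma}\label{lem:cons}
Let $K\ge2$, $r>0$ and $t=r/(16\sqrt K)$, and suppose that $W_t(S)\le e^K$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A subset of $S$ with pairwise distances greater than $r/4$ has at most $2e^K$ points.
\item A nonempty subset $S'\subset S$ contained in a ball of radius $r/4$ has $w(S')\le r\sqrt K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there are $k=\lfloor2e^K\rfloor+1$ points as in (i). For one such point $\bxi$, the vector $\bxi+t\bg$ is closer to another of them with probability at most $k\exp(-(r/8)^2/(2t^2))=ke^{-2K}<1/2$. Integrating over the Voronoi cells gives $W_t(S)\ge k/2>e^K$, a contradiction. For (ii), take $\bz_0$ in \eqref{eq:wills} to be the center of the ball. Jensen's inequality gives $K\ge w(S')/t-8K$, so $w(S')\le9Kt\le r\sqrt K$.
\end{proof}

\section{Smoothed Upper Bound for $L_1-L_2$ Minimization}

In this section, we prove the bound \eqref{eq:main} for all four problems together. We assume that the deterministic data ($\bar\bA$, $\sigma$, $\lambda$, and $\bb$ or $\bx^\natural$ and $\nu$) are rational, with total encoding length at most $\beta$, where $\beta\ge mn$. We set $\Lambda=1$ in (M1) and (M3), and let $\Lambda$ be an upper bound on $1+\sigma\norm{\bx^\natural}_2/\nu$ in (M2). We fix a failure probability $p\in(0,1/2]$.

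\subsection{Normalization of the instance}

We write $\lambda=0$ for the constrained problems. A vector is \emph{admissible} if it satisfies the nonnegativity constraint, when there is one. Four kinds of instances are \emph{trivial}:
\begin{itemize}[itemsep=0pt]
\item those with $\bb=\bo$;
\item infeasible ones;
\item those in which an admissible $1$-sparse vector solves $\bA\bx=\bb$, so that the optimal value is $0$;
\item those with $\lambda>0$ and $\ip{\bb}{\bA\bx}\le0$ for all admissible $\bx$, so that $\bo$ is optimal.
\end{itemize}
These can be recognized and solved with one linear program and $O(mn)$ operations. For the remaining instances, we divide $\bb$, $\bx$ and $\lambda$ by $\norm{\bb}_2$, so that $\norm{\bb}_2=1$. On the feasible set we minimize
\[
J(\bx):=\lambda^{-1}\norm{\bA\bx-\bb}_2^2+F(\bx),
\]
where the first term is omitted if $\lambda=0$. Let $v$ be the optimal value. Almost surely $\bA$ has no zero column, which we assume.

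\begin{lemma}\label{lem:basic}
A nontrivial instance has a basic minimizer $\bx^*$. With $\gamma:=\norm{\bA\bx^*}_2$, we have
\[
v>0,\qquad \gamma=\sqrt{1-\lambda v}>0,\qquad \norm{\bx^*}_1-\norm{\bx^*}_\infty\le4v\gamma .
\]
\end{lemma}

\begin{proof}
Since $\norm{\bx}_2\le\sqrt{\norm{\bx}_1\norm{\bx}_\infty}\le(\norm{\bx}_1+\norm{\bx}_\infty)/2$, we have
\begin{equation}\label{eq:tail}
\norm{\bx}_1-\norm{\bx}_\infty\le2F(\bx).
\end{equation}
On a sublevel set of $J$, this bounds all entries except the largest. The largest is then bounded because $\bA\bx$ is bounded and no column vanishes. Thus a minimizer $\bx'$ exists. The function $F$ is concave on the intersection of $\{\bx:\bA\bx=\bA\bx'\}$ with an admissible closed orthant containing $\bx'$. Its minimum there is therefore attained at a vertex $\bx^*$, which is basic. Nontriviality and \eqref{eq:tail} give $v>0$.

If $\lambda=0$, then $\gamma=1$ and $F(\bx^*)=v$, and we are done. If $\lambda>0$, some admissible $1$-sparse vector improves on $\bo$, so $\lambda v<1$. Differentiating $J(\tau\bx^*)$ at $\tau=1$ gives $\lambda F(\bx^*)=2\ip{\bb}{\bA\bx^*}-2\gamma^2$. It follows that $\lambda v=1-\gamma^2$ and $\lambda F(\bx^*)\le2\gamma(1-\gamma)\le2\gamma\lambda v$. Now apply \eqref{eq:tail}.
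\end{proof}

We fix such an $\bx^*$ and write $\rho=\norm{\bx^*}_2$ and $\by^*=\bx^*/\rho$. The next lemma provides crude bounds that play the role of the input length.

\begin{lemma}\label{lem:reg}
Let $N=1+\sigma\big(2\sqrt m+\sqrt{2m\log n+2\log(5/p)}\big)$. There is an integer $B\ge n$, given by a fixed polynomial in $\beta$ and $\lceil\log(1/p)\rceil$, such that with probability at least $1-2p/5$ the instance is trivial or has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\norm{\bA\bx}_2\le N\norm{\bx}_2$ for every $m$-sparse $\bx$.
\item The numbers $v,\rho,\gamma$ and the original value of $\norm{\bb}_2$ lie in $[2^{-B},2^B]$.
\item The basic solutions of $\bA\bx=\bb$ have norms in $[2^{-B},2^B]$, and their directions are at least $2^{-B}$ apart.
\end{enumerate}
We call such an instance \emph{regular}.
\end{lemma}

\begin{proof}
An $m\times m$ standard Gaussian matrix has norm above $2\sqrt m+s$ with probability at most $e^{-s^2/2}$. A union bound over at most $n^m$ supports proves (i) with probability $1-p/5$.

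Call a positive number \emph{moderate} if the absolute value of its logarithm is bounded by a polynomial in $\beta$ and $\log(1/p)$. Before normalization, each minor of $[\bA\ \bb]$ and each entry of $\bA^\top\bb$ is a polynomial $P$ of degree at most $d=m+1$ in independent standard Gaussians. Its coefficients are rational with a moderate common denominator. If $P\not\equiv0$, its top-degree Hermite coefficients show that $(\E P^2)^{1/2}$ is at least the reciprocal of that denominator. The Carbery--Wright inequality \cite{CW} states that $\Pr[|P|\le\theta(\E P^2)^{1/2}]\le Cd\,\theta^{1/d}$. We combine it with Gaussian tail bounds and a union bound over at most $2^{m+n+2}$ polynomials. With probability $1-p/5$, all their nonzero values are moderate in absolute value.

By Cramer's rule, the same holds for the nonzero entries of basic solutions. Distinct basic solutions have distinct supports, which gives (iii). For (ii), the value $v$ is at most $1/\lambda$ if $\lambda>0$, and is the value of a basic solution otherwise. Let $x_i^*$ be a largest entry of $\bx^*$ in absolute value. By \eqref{eq:tail},
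\[
\norm{\bb-x_i^*\bA_{:i}}_2\le\sqrt{\lambda v}+2v\norm{\bA}.
\]
If $\bb$ is parallel to $\bA_{:i}$, nontriviality forces the left side to be at least $1$. Otherwise it is at least the absolute value of a nonzero $2\times2$ minor divided by $\norm{\bA_{:i}}_2$. So $v$ is moderate. The same inequality bounds $|x_i^*|$, and hence $\rho$, from above. If $\lambda>0$, comparison with $1$-sparse vectors gives $1\ge\gamma^2=1-\lambda v\ge\ip{\bA_{:j}}{\bb}^2/\norm{\bA_{:j}}_2^2>0$ for some $j$. So $\gamma$ is moderate, and $\rho\ge\gamma/\norm{\bA}$ completes the proof.
\end{proof}

From now on we use the randomness of a single vector. Define
\[
\ba:=\bA^\top\bb,\qquad \bA':=\bA-\bb\ba^\top,\qquad\text{so that}\quad
\norm{\bA\bx-\bb}_2^2=(1-\ip{\ba}{\bx})^2+\norm{\bA'\bx}_2^2 .
\]
In (M3), the algorithm first replaces $\ba$ by $\zeta\ba$, with $\zeta$ uniform on $[1-1/n,1]$. This only dilates the feasible set by $1/\zeta$, so the new problem is equivalent to the old one. It also preserves regularity if we increase $B$ by one.

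\begin{lemma}\label{lem:dens}
Outside an event of probability $p/5$ determined by the original vector $\bb$, the following holds. Given that vector and $\bA'$, the density of $\ba$ is at most $\Lambda':=\Lambda(n/p)^C$ times that of some $N(\bmu,\sigma^2\bI)$.
\end{lemma}

\begin{proof}
Given the original $\bb$, the rows of $\bA$ are independent Gaussian vectors with a common covariance $\sigma^2\boldsymbol\Sigma$. By rotation invariance, $\ba$ is then Gaussian with this covariance and is independent of $\bA'$. In (M1) we have $\boldsymbol\Sigma=\bI$. In (M2),
\[
\boldsymbol\Sigma=\bI-\frac{\sigma^2\bx^\natural\bx^{\natural\top}}{\sigma^2\norm{\bx^\natural}_2^2+\nu^2}\preceq\bI,
\]
so the density ratio is at most $(\det\boldsymbol\Sigma)^{-1/2}\le\Lambda$.

In (M3), before multiplication by $\zeta$, the component of $\ba$ along $\bx^\natural$ equals $\sigma\chi$. Here $\chi=\norm{\bG\bx^\natural}_2/\norm{\bx^\natural}_2$ is determined by the original $\bb$. The other $n-1$ components are independent $N(0,\sigma^2)$. After multiplication, the first component is uniform on an interval of length $\sigma\chi/n$. Given this component, the density of the others is at most $\zeta^{-(n-1)}\le e$ times their original density. The density ratio is therefore at most $e\sqrt{2\pi}\,(n/\chi)\exp(\chi^2/(2n^2))$. This is at most $(n/p)^C$ when $p/10\le\chi\le\sqrt m+\sqrt{2\log(10/p)}$, which has probability at least $1-p/5$.
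\end{proof}

\subsection{The set of near-optimal directions}

Proposition~\ref{prop:iso} requires $\ba$ to enter linearly. We achieve this by asking how large $\ip{\ba}{\bx}$ must be for the ray through $\bx$ to reach a given objective value $u$. Let $\mathcal C$ be the cone of admissible vectors, intersected with $\ker\bA'$ if $\lambda=0$. For $u>0$ with $\lambda u<1$, put $\gamma_u=\sqrt{1-\lambda u}$ and define on $\mathcal C$
\[
\psi_u(\bx):=\begin{cases}
F(\bx)/u,&\lambda=0,\\[2pt]
\dfrac{F(\bx)}{2u}+\gamma_u\sqrt{\dfrac{F(\bx)^2}{4u^2}+\dfrac{\norm{\bA'\bx}_2^2}{\lambda u}},&\lambda>0.
\end{cases}
\]
This function is positively homogeneous in $\bx$ and does not involve $\ba$.

\begin{lemma}\label{lem:lin}
For a nontrivial instance, $\psi_v(\bx)\ge\ip{\ba}{\bx}$ on $\mathcal C$, and every feasible $\bx$ satisfies
\[
v\big(\psi_v(\bx)-\ip{\ba}{\bx}\big)\le J(\bx)-v .
\]
\end{lemma}

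\begin{proof}
Write $s=\ip{\ba}{\bx}$ and $q=\norm{\bA'\bx}_2$. Suppose first that $\lambda=0$. If $\bx\in\mathcal C$ and $s>0$, then $\bx/s$ is feasible, so $F(\bx)\ge vs$. This proves the first claim, and the second is an identity because $s=1$ for feasible $\bx$.

For $\lambda>0$, let $k(z)=\gamma\sqrt{z^2+q^2}-z+\lambda F(\bx)/2$. Since $\gamma^2=1-\lambda v$ and $\norm{\bA\bx}_2^2=s^2+q^2$,
\begin{equation}\label{eq:square}
\lambda(J(\bx)-v)=(\norm{\bA\bx}_2-\gamma)^2+2k(s).
\end{equation}
The number $\psi_v(\bx)$ is at least $\lambda F(\bx)/2$ and solves $(z-\lambda F(\bx)/2)^2=\gamma^2(z^2+q^2)$, so it is a zero of $k$. Moreover, $k$ decreases at a rate of at least $1-\gamma\ge\lambda v/2$. The quantity $k(s)$ is positively homogeneous in $\bx$. If it were negative, then $s>0$, and rescaling $\bx$ to have $\norm{\bA\bx}_2=\gamma$ would give $J<v$ in \eqref{eq:square}. Hence $k(s)\ge0$, which means that $s\le\psi_v(\bx)$ and $k(s)\ge\frac{\lambda v}{2}(\psi_v(\bx)-s)$. Substituting in \eqref{eq:square} proves the second claim.
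\end{proof}

Next we guess the scale of $\bx^*$. A \emph{cell} is specified by an index $i$, a sign $\varsigma$, and powers of two $M,L,R\in[2^{-3B},2^{3B}]$. It is the compact convex set
\[
\Omega=\{\bx\text{ feasible}:\ \norm{\bx}_\infty\le\varsigma x_i,\ \ M\le\varsigma x_i\le2M,\ \ \norm{\bx_{-i}}_1\le L,\ \ \norm{\bx}_2\le R\}.
\]
There are $O(nB^3)$ cells. We call a cell \emph{correct} if
\[
\bx^*\in\Omega,\qquad R\le2\rho,\qquad L\le8v\gamma .
\]
By Lemma~\ref{lem:basic}, a regular instance has a correct cell. Its near-optimal directions are
\[
Y(r):=\{\hat\bx:\ \bx\in\Omega,\ \norm{\bx}_2\ge R/8,\ J(\bx)\le v+r^2R\}.
\]

One difficulty remains: the level $v$ in Lemma~\ref{lem:lin} depends on $\ba$. A union bound over a fine grid of levels would cost a power of $1/r$ and rule out an exact algorithm. Instead, we use $\ba_{-i}$ to make most levels good, and the remaining entry $a_i$ to make $v$ avoid the bad ones.

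\begin{proposition}\label{prop:dir}
Let $T\ge1$ be an integer, and for a sufficiently large $C$ let
\begin{equation}\label{eq:K}
K=C\Big(\frac{N\sqrt{\log n}}{\sigma}+\log\frac{nBT\Lambda'}{p}\Big).
\end{equation}
With probability at least $1-2p/5$, the following holds. If the instance is regular, then every correct cell satisfies
\begin{equation}\label{eq:good}
W_{r/(16\sqrt K)}(Y(r))\le e^K\qquad\text{for }r=1,2^{-1},\dots,2^{-(T-1)}.
\end{equation}
\end{proposition}

\begin{proof}
Condition on the original $\bb$ and on $\bA'$, outside the exceptional event of Lemma~\ref{lem:dens}. At the cost of a factor $\Lambda'$ in the failure probability, we may assume that $\ba\sim N(\bmu,\sigma^2\bI)$. Fix $r$ and the parameters $(i,\varsigma,M,L,R)$, and define
\[
X=\{\bxi\in\mathcal C:\ \norm{\bxi}_\infty=\varsigma\xi_i=1,\ \norm{\bxi_{-i}}_1\le L/M\},\qquad
\delta=\frac{8Nr^2R^2}{LM},\qquad t=\frac{rR}{256M\sqrt K}.
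\]
These do not depend on $\ba$. We may assume that $X$ is nonempty, since otherwise the cell is never correct. Note that $w(X)\le(L/M)\sqrt{2\log2n}$.

We index levels by $\ell=\log(u/\gamma_u)$, which increases with $u$ and ranges over $\R$. The formula for $\psi_u$ shows that $\psi_u$ is nonincreasing and $e^\ell\psi_u$ is nondecreasing in $\ell$. Hence $|\partial_\ell\psi_u|\le\psi_u$, and $f_\ell:=\min\{\psi_u,nN\}$ is $nN$-Lipschitz in $\ell$. So is
\[
h(\ell):=\min_{\bxi\in X}\big(f_\ell(\bxi)-\ip{\ba_{-i}}{\bxi_{-i}}\big).
\]
Let $S_\ell\subset X$ be the set of points within $\delta$ of this minimum. Since $\xi_i$ is constant on $X$, Proposition~\ref{prop:iso} applies and gives
\[
\E\,W_t(S_\ell)\le\exp\Big(512\sqrt{8KN\sqrt{2\log 2n}/\sigma}\Big)\le e^{K/2}.
\]
Let $\mathcal B=\{\ell\in[-2B,2B]:W_t(S_\ell)\ge e^K\}$. This set is compact, as $W_t(S_\ell)$ is upper semicontinuous in $(\ell,\ba_{-i})$. By Markov's inequality, its expected Lebesgue measure is at most $4Be^{-K/2}$. Both $\mathcal B$ and $h$ are independent of $a_i$, whose density is at most $1/\sigma$. Therefore
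\begin{equation}\label{eq:badlevel}
\Pr[\varsigma a_i\in h(\mathcal B)]\le 4BnNe^{-K/2}/\sigma .
\end{equation}

Suppose now that the instance is regular, the cell is correct, and $\varsigma a_i\notin h(\mathcal B)$. Let $\ell^*=\log(v/\gamma)\in[-2B,2B]$. Regularity gives $|a_j|\le N$ for all $j$, so $\ip{\ba}{\bxi}\le nN$ on $X$. By Lemma~\ref{lem:lin}, the function $f_{\ell^*}(\bxi)-\ip{\ba}{\bxi}$ is nonnegative on $X$ and vanishes at $\bx^*/|x_i^*|$. Thus $h(\ell^*)=\varsigma a_i$, and so $\ell^*\notin\mathcal B$.

Let $\bx$ be a point appearing in the definition of $Y(r)$, and put $\bxi=\bx/|x_i|\in X$. Since $\bx^*$ is $m$-sparse, $1/v\le8\gamma/L\le8NR/L$. Lemma~\ref{lem:lin} then gives
\[
f_{\ell^*}(\bxi)-\ip{\ba}{\bxi}\le\frac{r^2R}{vM}\le\delta ,
\]
so $\bxi\in S_{\ell^*}$. Also $\norm{\bxi}_2\ge R/(16M)$, and on such vectors the map $\bxi\mapsto\hat\bxi$ is $(16M/R)$-Lipschitz. By \eqref{eq:contr},
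\[
W_{r/(16\sqrt K)}(Y(r))\le W_t(S_{\ell^*})\le e^K .
\]
Finally, sum \eqref{eq:badlevel} over the $O(nB^3T)$ choices of cell and radius and multiply by $\Lambda'$. By \eqref{eq:K}, the total is at most $p/5$.
\end{proof}

\subsection{A randomized difference of convex algorithm}

In each cell we run DCA from a short list of directions, adding Gaussian noise that is halved in every round. Let $Z_0=\{\bo\}$ and $Q=\lceil2\exp(2^{28}K)\log(5T/p)\rceil$. For $j=0,\dots,T-1$, put $r=2^{-j}$ and $\tau=2^{-14}r/\sqrt K$, and perform two steps.
\begin{enumerate}
\item For each $\bz\in Z_j$, let $\bH=\bI-(1-r)\bz\bz^\top$ and draw $Q$ independent vectors $\by=\bz+\tau\bH\bg$. For each of them solve the convex program
\begin{equation}\label{eq:sub}
\min_{\bx\in\Omega}\ J(\bx)+\norm{\bx}_2-\ip{\by}{\bx}\quad\text{subject to }\ip{\by}{\bx}\ge R/4 .
\end{equation}
Discard infeasible programs and solutions of norm less than $R/8$.
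\item Scan the remaining solutions in order of increasing $J$. Add the direction of a solution to the initially empty list $Z_{j+1}$ if it is more than $r/4$ away from all directions already there. Stop if the list reaches $\lceil3e^K\rceil$ entries.
\end{enumerate}
The analysis uses the following convex function on the feasible set:
\begin{equation}\label{eq:gap}
\Delta(\bx):=J(\bx)+\norm{\bx}_2-\ip{\by^*}{\bx}-v=(J(\bx)-v)+\tfrac12\norm{\bx}_2\norm{\hat\bx-\by^*}_2^2 .
\end{equation}
The last term is read as $0$ at $\bx=\bo$. Both terms on the right are nonnegative, and $\Delta(\bx^*)=0$.

\begin{lemma}\label{lem:step}
Suppose that the cell is correct, \eqref{eq:good} holds, and $\bz\in Z_j$ satisfies $\norm{\bz-\by^*}_2\le r=2^{-j}$. With probability at least $\frac12\exp(-2^{28}K)$, a single draw from $\bz$ produces a solution $\bar\bx$ of \eqref{eq:sub} with
\[
\norm{\bar\bx}_2\ge R/8,\qquad J(\bar\bx)\le v+r^2R/256,\qquad \big\lVert\bar\bx/\norm{\bar\bx}_2-\by^*\big\rVert_2\le r/4 .
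\]
\end{lemma}

\begin{proof}
Let $\delta=r^2R/256$ and $\Gamma=\{\bx\in\Omega:\Delta(\bx)\le\delta\}$. Let $S$ be the part of $Y(r)$ within distance $r/4$ of $\by^*$. By \eqref{eq:gap}, every $\bx\in\Gamma$ of norm at least $R/8$ has $J(\bx)\le v+\delta$ and $\hat\bx\in S$. It suffices to show that $\bar\bx$ is such a point.

We first bound the effect of the noise on $\Gamma$. Let $\bP=\bI-\by^*\by^{*\top}$. For $\bx\in\Gamma$ we have $\ip{\by^*}{\bx}\ge-\delta$. The midpoint $\bx'=(\bx+\bx^*)/2\in\Gamma$ therefore has norm at least $(\rho-\delta)/2\ge R/8$. Hence
\[
\bP\bx=2\norm{\bx'}_2\,\bP(\hat\bx'-\by^*),\qquad\text{with }\hat\bx'\in S\text{ and }\norm{\bx'}_2\le R .
\]
Since $\by^*\in S$ and projections do not increase Gaussian width, Lemma~\ref{lem:cons}(ii) gives
\[
\E\sup_{\bx\in\Gamma}|\ip{\bP\bg}{\bx}|\le4R\,w(S)\le4Rr\sqrt K .
\]
The Frobenius norm of $\bH-\bP=\by^*\by^{*\top}-\bz\bz^\top+r\bz\bz^\top$ is at most $3r$. This includes the first round, where $\bz=\bo$ and $r=1$. Thus
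\[
\E\sup_{\bx\in\Gamma}|\ip{\tau\bH\bg}{\bx}|\le7\tau Rr\sqrt K\le\delta/8 .
\]
By Markov's inequality, the symmetric set $\mathcal E=\{\bg':\sup_{\bx\in\Gamma}|\ip{\tau\bH\bg'}{\bx}|\le\delta/4\}$ has Gaussian measure at least $1/2$.

Next we recenter the draw at $\by^*$. Let $\bh=\tau^{-1}\bH^{-1}(\by^*-\bz)$. If $j\ge1$, then $\bz$ is a unit vector, and the component of $\by^*-\bz$ along $\bz$ has length at most $r^2/2$. In every round, therefore, $\norm{\bh}_2^2\le2r^2/\tau^2=2^{29}K$. By symmetry of $\mathcal E$,
\[
\Pr[\bg\in\bh+\mathcal E]=e^{-\norm{\bh}_2^2/2}\,\E\big[1_{\mathcal E}(\bg)\cosh\ip{\bh}{\bg}\big]\ge\tfrac12\exp(-2^{28}K).
\]

On this event, $|\ip{\by-\by^*}{\bx}|\le\delta/4$ for all $\bx\in\Gamma$. In particular $\ip{\by}{\bx^*}\ge\rho-\delta/4\ge R/4$, so $\bx^*$ is feasible for \eqref{eq:sub}. Up to a constant, the objective of \eqref{eq:sub} is the convex function $\Delta(\bx)-\ip{\by-\by^*}{\bx}$. On the segment from $\bx^*$ to $\bar\bx$ it is at most its value at $\bx^*$. If $\bar\bx\notin\Gamma$, this segment contains a point $\bx$ with $\Delta(\bx)=\delta$, and then $\delta\le\ip{\by-\by^*}{\bx-\bx^*}\le\delta/2$, a contradiction. Hence $\bar\bx\in\Gamma$, and $\norm{\bar\bx}_2\ge\ip{\by^*}{\bar\bx}\ge R/4-\delta/4\ge R/8$.
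\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
In each of the models (M1)--(M3), there is a randomized algorithm with the following guarantee. It receives the instance and the parameters $\sigma,\beta,\Lambda$ and $p,\varepsilon\in(0,1/2]$. It uses at most
\[
\exp\Big(C\Big(\frac{\sqrt{\log n}}{\sigma}+\sqrt m\log n\Big)\Big)\cdot\Big(\frac{\beta\Lambda\log(2/\varepsilon)}{p}\Big)^C
\]
convex programs and operations. With probability at least $1-p$ over the instance and its own random choices,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item for \eqref{CP} and (NCP), it returns an exact global minimizer or correctly reports infeasibility (here one takes $\varepsilon=1/2$);
\item for \eqref{UP} and (NUP), it returns a feasible point whose objective value is within $\varepsilon$ of the global minimum.
\end{enumerate}
\end{theorem}

\begin{proof}
Trivial instances are solved directly. Otherwise, run the algorithm in every cell, with $T=\lceil C(B+\beta+\log(1/\varepsilon))\rceil\ge4B+3$ and $K$ as in \eqref{eq:K}. By Lemma~\ref{lem:reg} and Proposition~\ref{prop:dir}, except with probability $4p/5$ we may assume that the instance is regular and that a correct cell satisfies \eqref{eq:good}. Consider that cell.

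We claim that $Z_j$ contains a point within $2^{-j}$ of $\by^*$ for every $j\le T$. This is true for $j=0$. If it is true for $j$, then by the choice of $Q$, round $j$ produces a point $\bar\bx$ as in Lemma~\ref{lem:step}, except with probability $p/(5T)$. All solutions scanned before $\bar\bx$ have directions in $Y(r)$. By Lemma~\ref{lem:cons}(i), the list is not full when $\bar\bx$ is scanned. Hence $Z_{j+1}$ contains a point within $r/4$ of the direction of $\bar\bx$, and so within $r/2$ of $\by^*$. This proves the claim, with total failure probability at most $p$.

The last round produces a point with $J\le v+4^{-T}R$. Undoing the normalization multiplies this error by the original value of $\lambda\norm{\bb}_2$, which is at most $2^{\beta+B}$. Returning the best computed point therefore proves (ii).

For (i), we add one step. For each $\bz\in Z_T$, find a basic optimal solution $\bx$ of the linear program that minimizes $\norm{\bx}_1-\ip{\bz}{\bx}$ over the whole feasible set. One exists because this objective is nonnegative. If $\norm{\bz-\by^*}_2\le2^{-T}$, then by \eqref{eq:gap} and optimality,
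\[
\tfrac12\norm{\bx}_2\norm{\hat\bx-\by^*}_2^2\le\Delta(\bx)\le\ip{\bz-\by^*}{\bx-\bx^*}\le2^{B+1-T}.
\]
If $\bx\ne\bx^*$, the left side is at least $2^{-3B-1}$ by regularity, which is impossible. So $\bx^*$ is among the computed points.

The algorithm solves $O(nB^3Te^KQ)$ convex programs, and its other work is polynomial in this number. The stated bound follows from \eqref{eq:K}, because
\[
\frac{N\sqrt{\log n}}{\sigma}\le\frac{\sqrt{\log n}}{\sigma}+C\sqrt m\log n+C\log\frac np .\qedhere
\]
\end{proof}

In (M2), the dependence on $\Lambda$ is absorbed by the exponential factor whenever $\Lambda\le n^{O(\sqrt m)}$. Even extremely small measurement noise is thus covered by \eqref{eq:main}.

\section{Smoothed Hardness of $L_1-L_2$ Minimization}

In this section, we prove that the term $1/\sigma$ in \eqref{eq:main} is necessary. Algorithms here are randomized Turing machines that may read as many bits of the perturbed entries as they wish.

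The randomized exponential time hypothesis (rETH) states that 3SAT on $k$ variables has no bounded-error algorithm with running time $2^{o(k)}$. Consider formulas in which each clause has three distinct variables and each variable occurs in at least one and at most $d$ clauses. Let $k$ be the number of variables plus the number of clauses, so that there are at least $k/4$ clauses. Call a formula \emph{far} if every assignment violates at least an $\eta$ fraction of its clauses.

We use the following standard consequence of sparsification \cite{IPZ}, the quasilinear PCP theorem \cite{Din}, and degree reduction \cite{PY}. Under rETH, there are constants $d,\eta,C$ for which satisfiable formulas cannot be distinguished from far ones in time $2^{k/\log^Ck}$. The randomized Gap-ETH \cite{Din16,MR} strengthens this to time $2^{o(k)}$.

As in \cite{OY}, we fix the $L_1$ norm by prescribing block sums, so that the $L_2$ norm rewards integrality. We combine this device with the usual local consistency equations of a formula. Each variable gets a block of two coordinates, for false and true. Each clause gets a block of seven coordinates, one for each assignment that satisfies it. The system $\bA_0\bx=\bb_0$ has two kinds of equations:
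\begin{itemize}[itemsep=0pt]
\item the coordinates in each block sum to $1$;
\item for each clause and each of its variables, the sum of the clause coordinates that set this variable true, minus the true coordinate of the variable, equals $0$.
\end{itemize}
It has $m_0\in[k,4k]$ rows and $n_0\le7k$ columns, with $m_0\le n_0\le2m_0$. Moreover, $\norm{\bb_0}_2^2=k$ and $\bA_0^\top\bb_0$ is the all-ones vector.

For $m\ge m_0$, we pad the system to $\bA_1=\operatorname{diag}(\bA_0,\bI_{m-m_0})$ and $\bb_1=(\bb_0,\bo)$, so that $m\le n\le2m$. Splitting $\bx=(\bx',\bx'')$ accordingly, define
\[
\pi(\bx):=\norm{\bx}_1-\ip{\bb_1}{\bA_1\bx}=2\norm{(\bx')^-}_1+\norm{\bx''}_1 .
\]

\begin{lemma}\label{lem:gadget}
There are an integer $D$ and a rational $c\in(0,1)$, depending only on $d$ and $\eta$, such that the following hold for large $k$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The $m$ singular values of $\bA_1$ lie in $[1/D,D]$.
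\item The system $\bA_0\bx=\bb_0$ has a solution $\bx^\circ$ with all entries at least $1/10$. If the formula is satisfiable, it also has a binary solution $\bx^1$ with $k$ ones.
\item If the formula is far, then for every $\bx\in\R^n$,
\[
\norm{\bx}_2\le(1-c)\sqrt k+D\norm{\bA_1\bx-\bb_1}_2+\tfrac34\pi(\bx).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each row and column has a bounded number of nonzero entries, all equal to $\pm1$, so $\norm{\bA_1}=O(1)$. Deleting the true coordinates of the variables leaves a block diagonal matrix. Its blocks are $1\times1$ identities and $4\times7$ binary matrices of rank four. This proves (i).

For $\bx^\circ$, give every variable coordinate the value $1/2$. In each clause, give $1/5$ to the three assignments that satisfy exactly one literal, and $1/10$ to the other four. Each literal is then true with total weight $1/2$, as required. For $\bx^1$, encode a satisfying assignment. This proves (ii).

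For (iii), we may assume that there is no padding, since $\norm{\bx''}_2\le\norm{\bA_1\bx-\bb_1}_2$. For a block $I$, let $e_I=\sum_{j\in I}x_j-1$. Put $\bz_I=\bx_I^+/\norm{\bx_I^+}_1$, or any standard basis vector if $\bx_I^+=\bo$. In the first case, $\bx_I^+-\bz_I$ has $L_1$ norm at most $|e_I|+\norm{\bx_I^-}_1$, and its support is disjoint from that of $\bx_I^-$. In the second case, $\norm{\bx_I-\bz_I}_1=|e_I|$. In both cases $\norm{\bx_I-\bz_I}_2\le|e_I|+\sqrt2\norm{\bx_I^-}_1$. Writing $e=\norm{\bA_0\bx-\bb_0}_2$, we obtain
\begin{equation}\label{eq:round}
\norm{\bx-\bz}_2\le e+\sqrt2\norm{\bx^-}_1,\qquad
\norm{\bA_0\bz-\bb_0}_1=O\big(\sqrt k\,e+\norm{\bx^-}_1\big).
\end{equation}

Assign to each variable the value with the larger coordinate in $\bz$, and consider the block $I$ of a violated clause. If all its entries are at most $3/4$, then $1-\norm{\bz_I}_2^2\ge1/4$. Otherwise, the assignment with weight above $3/4$ disagrees with ours on some variable, and the corresponding equation has a residual of at least $1/4$ in absolute value. Hence
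\[
\eta k/4\le4(k-\norm{\bz}_2^2)+4\norm{\bA_0\bz-\bb_0}_1 .
\]
As $k-\norm{\bz}_2^2\le2\sqrt k(\sqrt k-\norm{\bz}_2)$, it follows that
\[
\norm{\bz}_2\le(1-\eta/32)\sqrt k+\norm{\bA_0\bz-\bb_0}_1/(2\sqrt k).
\]
Together with \eqref{eq:round}, this proves (iii) for $c\le\eta/32$, because $\sqrt2+O(k^{-1/2})\le3/2$ for large $k$.
\end{proof}

Inequality (iii) holds on all of $\R^n$, which makes the reduction stable under perturbation. Let $\bA=\bA_1+\bE$ and $\lambda=c\lfloor\sqrt k\rfloor/(8D^2)$, and define
\[
\Phi(\bx):=\lambda^{-1}\norm{\bA\bx-\bb_1}_2^2+\pi(\bx)-\ip{\bb_1}{\bE\bx}-\norm{\bx}_2 .
\]
For the constrained problems we take $\bb=\bb_1$, and then $F=\Phi+k$ on the feasible set. For the unconstrained problems we take $\bb=(1+\lambda/2)\bb_1$. Expanding the square shows that their objective is $\lambda(\Phi+k+\lambda k/4)$.

\begin{proposition}\label{prop:gap}
There is a constant $\theta>0$ with the following property for large $k$. Suppose that
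\begin{equation}\label{eq:noise}
\norm{\bE}\le\theta,\qquad \norm{(\bE^\top\bb_1)'}_2\le\theta,\qquad \norm{\bE^\top\bb_1}_\infty\le\theta .
\end{equation}
For the constrained problems, suppose also that $m=m_0$ and $\norm{\bE}\le\theta/\sqrt k$. In each of the four problems, some feasible point has $\Phi\le-(1-c/8)\sqrt k$ if the formula is satisfiable. Every feasible point has $\Phi\ge-(1-3c/8)\sqrt k$ if it is far.
\end{proposition}

\begin{proof}
We take $\theta$ sufficiently small in terms of $c$ and $D$. By \eqref{eq:noise}, $|\ip{\bb_1}{\bE\bx}|\le\theta\norm{\bx}_2+\theta\pi(\bx)$.

Suppose that the formula is far, and let $z=\norm{\bA\bx-\bb_1}_2$. Then $\norm{\bA_1\bx-\bb_1}_2\le z+\theta\norm{\bx}_2$, so Lemma~\ref{lem:gadget}(iii) yields
\[
(1+\theta)\norm{\bx}_2\le(1-c/2)\sqrt k+2Dz+(1-\theta)\pi(\bx).
\]
Consequently,
\[
\Phi(\bx)\ge z^2/\lambda-2Dz-(1-c/2)\sqrt k\ge-D^2\lambda-(1-c/2)\sqrt k\ge-(1-3c/8)\sqrt k .
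\]

Suppose that the formula is satisfiable. For the unconstrained problems,
\[
\Phi(\bx^1,\bo)\le\theta^2k/\lambda-(1-\theta)\sqrt k\le-(1-c/8)\sqrt k .
\]
For the constrained problems, $\bA$ has full row rank and its pseudoinverse satisfies $\norm{\bA^\dagger}\le2D$. Let
\[
\tilde\bx=(1-c/16)\bx^1+(c/16)\bx^\circ,\qquad \bx=\tilde\bx-\bA^\dagger\bE\tilde\bx .
\]
Then $\bA\bx=\bb_1$. Since $\norm{\tilde\bx}_2\le\sqrt k$, the correction has norm at most $2D\theta\le c/160$. Hence $\bx\ge(1-c/16)\bx^1\ge\bo$ entrywise, and
\[
\Phi(\bx)\le-(1-\theta)(1-c/16)\sqrt k\le-(1-c/8)\sqrt k .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Assume rETH. There are constants $c_1,C>0$ for which the following holds. Consider model (M1) with $m\le n\le2m$, in either of two settings:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \eqref{CP} or (NCP), with $\sigma=c_1/m$;
\item \eqref{UP} or (NUP), with $\sigma=c_1/\lceil m^\alpha\rceil$ for a fixed rational $\alpha\in[1/2,1]$.
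\end{enumerate}
No algorithm with running time $\exp(\sigma^{-1}/\log^C(1/\sigma))\,\beta^{O(1)}$ estimates the optimal value within additive error $1$, with probability at least $3/4$, for all deterministic data. Under the randomized Gap-ETH, the same holds for running time $\exp(o(1/\sigma))\,\beta^{O(1)}$.
\end{theorem}

\begin{proof}
Given a formula, take $m=m_0$ in (i) and $m=\lceil(4k)^{1/\alpha}\rceil$ in (ii). Then $1/\sigma=\Theta(k)$, $\sigma k\le c_1$ and $\sigma\sqrt m\le c_1$. Let $\bE=D\sigma\bG$. The instance $(\bA/D,\bb/D,\lambda/D^2)$ follows model (M1) with $\bar\bA=\bA_1/D$, and its deterministic data have polynomial length. This scaling leaves the constrained problems unchanged and divides the unconstrained objective by $D^2$.

The entries of $\bE^\top\bb_1$ are independent $N(0,D^2\sigma^2k)$. With probability $1-o(1)$,
\[
\norm{\bE}\le3D\sigma\sqrt m,\qquad
\norm{(\bE^\top\bb_1)'}_2\le3D\sigma k,\qquad
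\norm{\bE^\top\bb_1}_\infty\le2D\sigma\sqrt{k\log n}=o(1),
\]
where the last estimate uses $\sigma\sqrt k\le c_1m^{-1/4}$. In (i), the first bound is at most $6Dc_1/\sqrt k$. For a small rational $c_1$, Proposition~\ref{prop:gap} therefore applies. The optimal values in the two cases are separated by a known gap that tends to infinity with $k$. Sampling the bits of $\bG$ on demand, we could thus distinguish satisfiable formulas from far ones with probability $3/4-o(1)$. This contradicts the respective hypothesis.
\end{proof}

\section{Local Minimizers of Gaussian Instances}

Theorem~\ref{thm:lower} uses an adversarial matrix $\bar\bA$. In this section, we show that the scale $\sqrt m$ also appears when $\bar\bA=\bo$. The proof compares the optimality conditions of \eqref{CP} with those of $L_1$ minimization.

\begin{theorem}\label{thm:local}
There are constants $c,C>0$ such that the following holds. Let $\bA$ be a standard Gaussian matrix with $n\ge2m$ and $m\ge C\log(n/m)$, and fix $\bb\ne\bo$. The expected number of strict local minimizers of \eqref{CP} is at least $\exp\big(c\sqrt{m/\log(n/m)}\big)$.
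\end{theorem}

\begin{proof}
By rotation and scaling, take $\bb$ to be the first standard basis vector. Let $V$ be the kernel of the last $m-1$ rows, and let $\ba$ be the projection of the first row onto $V$. The feasible set is $\{\bx\in V:\ip{\ba}{\bx}=1\}$. By the Kashin--Garnaev--Gluskin estimate (see \cite[Chapters 9--10]{FR}), with probability at least $1/2$ every unit vector in $V$ has $L_1$ norm at least $h_0=c'\sqrt{m/\log(n/m)}$, for an absolute constant $c'>0$. Fix such a $V$. We may assume that $h_0\ge2$.

Let $\by$ be the direction of a vertex of the polytope $P=\{\bx\in V:\norm{\bx}_1\le1\}$, and put $h=\norm{\by}_1$. Let $\mathcal N_\by$ be the set of $\ba\in V$ for which this vertex is the unique maximizer of $\ip{\ba}{\cdot}$ over $P$. These cones partition $V$ up to a null set.

Suppose that $\ip{\ba}{\by}>0$. The feasible directions at $\by/\ip{\ba}{\by}$ are $\bz-\frac{\ip{\ba}{\bz}}{\ip{\ba}{\by}}\by$, for $\bz\in V\cap\by^\perp$. Let $\partial(\bz)$ be the derivative of the $L_1$ norm at $\by$ in direction $\bz$. Along the corresponding feasible direction, the derivatives of the $L_1$ norm and of $F$ are
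\[
\partial(\bz)-h\frac{\ip{\ba}{\bz}}{\ip{\ba}{\by}}\qquad\text{and}\qquad\partial(\bz)-(h-1)\frac{\ip{\ba}{\bz}}{\ip{\ba}{\by}} .
\]
The first is positive for all $\bz\neq\bo$ exactly when $\ba\in\mathcal N_\by$. Hence the second is positive for all $\bz\ne\bo$ whenever $\ba\in\mathbf T\mathcal N_\by$, where $\mathbf T=\bI-\by\by^\top/h$. In that case $\by/\ip{\ba}{\by}$ is a strict local minimizer of \eqref{CP}. A change of variables in $V$ gives
\[
\Pr[\ba\in\mathbf T\mathcal N_\by]
=\Big(1-\frac1h\Big)\E\Big[1_{\mathcal N_\by}(\ba)\exp\Big(\Big(\frac1h-\frac1{2h^2}\Big)\ip{\ba}{\by}^2\Big)\Big].
\]
On $\mathcal N_\by$, comparison with $\ba/\norm{\ba}_1\in P$ shows that $\ip{\ba}{\by}/h\ge\norm{\ba}_2/\sqrt n$. The exponent is therefore at least $h_0\norm{\ba}_2^2/(2n)$. We sum over $\by$ and apply Jensen's inequality with $\E\norm{\ba}_2^2=\dim V\ge n/2$. Given $V$, the expected number of strict local minimizers is at least $\frac12e^{h_0/4}$. Unconditionally it is at least $\frac14e^{h_0/4}$, which proves the theorem for large $C$.
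\end{proof}

\section{Concluding Remarks}

We have shown that, after a Gaussian perturbation, the cost of global $L_1-L_2$ minimization is at most exponential in $1/\sigma+\sqrt m$, up to logarithmic factors in the exponent. Under rETH, the dependence on $\sigma$ is essentially optimal. Noise therefore reduces the exponent from about $m$ to about $\sqrt m$, but a bound polynomial in the input size and $1/\sigma$ is impossible. The constants in our algorithm are large, and we do not propose it as a practical solver.

Two questions remain open. The first is whether purely Gaussian instances can be solved in polynomial time. Theorem~\ref{thm:local} concerns an expectation and is not a computational lower bound. The second is whether the lower bound for the constrained problems extends from $\sigma\approx1/m$ up to $\sigma\approx1/\sqrt m$, as it does for the unconstrained ones.

\end{document}
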